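# SHARP DIMENSION-FREE RESIDUAL RATES FOR PERTURBED EXTRAGRADIENT METHODS WITH NESTED BOUNDED FEASIBLE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perturbed extragradient method projects onto an increasing sequence of convex subsets of the feasible set of a variational inequality. We determine what nestedness alone guarantees for the residual with respect to the current subset. The feasible set lies in a ball of radius $R$, the mapping is bounded at the starting point by a fixed, sufficiently large constant, and the dimension is unrestricted. For monotone $L$-Lipschitz mappings and step size $\tau<1/L$, the worst-case mean squared residual of $N$ steps is asymptotic to $\pi\tau LR^2/((1-\tau^2L^2)\log N)$. For inverse strongly monotone mappings and the usual step sizes, its exact order is $1/\log^2N$, also for the two-step variant studied by Gibali. Both orders persist for arbitrary relaxation parameters in $(0,1]$, with their sum in place of $N$. The lower bounds use linear mappings in dimension at most $N+1$. In $\ell^2$, the iterates can fail to converge weakly even for an inverse strongly monotone problem on a ball, with a unique solution and subsets whose union is dense.

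**Keywords.** Extragradient method; Inverse strongly monotone mapping; Lower bound; Nested convex sets; Variational inequality.

**2020 Mathematics Subject Classification.** 47H05, 47H14, 47J20, 65K15.

## 1. Introduction

Let $C$ be a non-empty, closed and convex subset of a Euclidean or real Hilbert space $\mathscr H$, and let $F:C\to\mathscr H$. The Variational Inequality Problem (VIP) asks for a point $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

Korpelevich's extragradient method [13] uses two projections onto $C$ per iteration. Censor, Gibali and Reich [4] replaced $C$ by sets $C_0\subseteq C_1\subseteq\dots\subseteq C$ that epi-converge to $C$, which gives the **perturbed extragradient algorithm**

$$y^k=P_{C_k}(x^k-\tau F(x^k)),\qquad x^{k+1}=P_{C_k}(x^k-\tau F(y^k)).\tag{1.2}$$

Gibali [10] proposed two relaxed versions for inverse strongly monotone mappings, the second using a step of Noor [15]. His analysis rests on a theorem of Yang and Zhao [17] and assumes that weighted distances between $C_k$ and $C$ are summable. It gives no rate.

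In this paper we ask how far such results can be made quantitative, uniformly over all increasing sequences of sets. There is no uniform rate for (1.1) itself, since the sets may stay equal to $C_0$ for an arbitrarily long time. The natural quantity is the computable residual

$$r_k:=\|x^k-y^k\|,$$

which vanishes exactly when $x^k$ solves the VIP on $C_k$. The mean of $r_k^2$ over $N$ steps is $O(1/N)$ if the sets are constant. The same holds for all nested sets in a bounded $C$ if $F$ is the gradient of a smooth convex function (Remark 3.1).

For general mappings a rate still exists, but it is logarithmic. Suppose that $C$ lies in a ball of radius $R$, that $\tau L<1$, and that $\|F(x^0)\|\le M$ for a fixed $M\ge LR$. Taking the worst case over all dimensions, mappings and nested sets, we prove that

$$\sup\frac1N\sum_{k<N}r_k^2\ \sim\ \frac{\pi\tau LR^2}{(1-\tau^2L^2)\log N}\qquad\text{for monotone $L$-Lipschitz }F,\tag{1.3}$$

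$$\sup\frac1N\sum_{k<N}r_k^2\ \asymp\ \frac1{\log^2N}\qquad\text{for $(1/L)$-inverse strongly monotone }F.\tag{1.4}$$

Both statements also hold for the smallest squared residual. Thus the worst-case number of steps needed to reach $r_k\le\varepsilon$ is $\exp(\Theta(\varepsilon^{-2}))$ in the first case and $\exp(\Theta(\varepsilon^{-1}))$ in the second. Relaxation parameters in $(0,1]$ do not improve these orders. Our examples depend on $N$, and we do not determine the rate in a fixed dimension or the constant in (1.4).

The earlier results that we know need more than nestedness and monotonicity. They assume a fixed feasible set [3], summable or integrable perturbations [2, 5], or control of the path of the moving solutions [11]. Closest in spirit is Feischl's theorem [7] that $N$ squared increments of Galerkin solutions on arbitrary nested subspaces sum to $O(N^{1-\delta})$ for some $\delta>0$. See Gantumur [9] for a quantitative version, and Feischl and Niederkofler [8] for nonlinear problems. These theorems require a uniform stability property, such as strong monotonicity, which the classes in (1.3) and (1.4) lack.

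Our upper bounds use multipliers of Zames and Falb [18]. In several dimensions these need not preserve the positivity of monotone mappings that are not gradients [16], and we estimate the defect. The logarithm and the constant $\pi$ come from the Hilbert transform, as they do for triangular truncation of matrices [1, 14]. In our lower bounds each new vertex is preferable to all earlier ones, as in the bigger-number games of [19].

The paper is arranged as follows. Section 2 collects the tools, and Section 3 presents the algorithms and the upper bounds. Section 4 shows that the bounds are sharp. Section 5 gives an example in $\ell^2$ in which the residuals do not tend to zero and weak convergence fails.

## 2. Preliminaries

For a non-empty, closed and convex set $D$, the metric projection $y=P_D(x)$ is characterized by

$$y\in D\quad\text{and}\quad\langle x-y,u-y\rangle\le0,\quad\forall u\in D.\tag{2.1}$$

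If $D$ is the convex hull of finitely many points, it suffices to test those points.

**Definition 2.1.** The mapping $F$ is *monotone* on $C$ if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in C$. It is *$\beta$-inverse strongly monotone* ($\beta$-ISM), where $\beta>0$, if this inner product is at least $\beta\|F(x)-F(y)\|^2$.

A $\beta$-ISM mapping is Lipschitz continuous with constant $L=1/\beta$. The next lemma is standard; compare [6, Chapter 12].

**Lemma 2.1.** *Let $D\subseteq C$ be closed and convex, $x\in C$, $u\in D$ and $y=P_D(x-\tau F(x))$. Then*

$$\|y-u\|^2\le\|x-u\|^2-\|x-y\|^2-2\tau\langle F(x),y-u\rangle.\tag{2.2}$$

*If $F$ is $L$-Lipschitz on $C$ and $w=P_D(x-\tau F(y))$, then*

$$\|w-u\|^2\le\|x-u\|^2-(1-\tau^2L^2)\|x-y\|^2-2\tau\langle F(y),y-u\rangle.\tag{2.3}$$

*Proof.* Inequality (2.2) is a rearrangement of (2.1). In the same way,

$$\|w-u\|^2\le\|x-u\|^2-\|x-w\|^2-2\tau\langle F(y),w-u\rangle .$$

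Add (2.2) with $u=w$, and use $2\tau\langle F(x)-F(y),w-y\rangle\le\tau^2L^2\|x-y\|^2+\|w-y\|^2$. □

We will compare each iterate with an average of its past. For a probability measure $\mu$ with compact support in $(0,1]$, put

$$a(t):=\int\lambda e^{-\lambda t}\,d\mu(\lambda),\qquad\bar a(t):=\int_t^\infty a(s)\,ds,\qquad B:=\int_0^\infty\bar a(t)\,dt=\int\frac{d\mu(\lambda)}\lambda .$$

Then $a$ is a decreasing probability density on $[0,\infty)$. On $L^2(\mathbb R;\mathscr H)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|_2$, define

$$(\Lambda f)(t):=f(t)-\int_{-\infty}^ta(t-s)f(s)\,ds,\qquad S:=\frac{\Lambda+\Lambda^*}2,\qquad K:=\frac{\Lambda-\Lambda^*}2 .$$

The Fourier symbol of $\Lambda$ is $\int\frac{i\theta}{\lambda+i\theta}\,d\mu=\hat S(\theta)+i\hat K(\theta)$, where

$$\hat S(\theta)=\int\frac{\theta^2}{\lambda^2+\theta^2}\,d\mu,\qquad\hat K(\theta)=\int\frac{\lambda\theta}{\lambda^2+\theta^2}\,d\mu .$$

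Expanding the right-hand side shows that

$$(f,Sg)=\frac14\iint a(|t-s|)\,\langle f(t)-f(s),g(t)-g(s)\rangle\,ds\,dt.\tag{2.4}$$

Jensen's inequality gives $\hat S^2+\hat K^2\le\hat S$. Hence, by Plancherel's theorem,

$$\|\Lambda^*f\|_2^2\le(f,Sf).\tag{2.5}$$

**Lemma 2.2.** *Let $\ell\ge1$, and write $\lambda=e^{v-\ell}$ with $v\in[0,\ell]$.*

*(i) If $d\mu=dv/\ell$, then $a(0)\le1/\ell$, $B\le e^\ell/\ell$ and $\|K\|\le\pi/(2\ell)$.*

*(ii) If $d\mu=2v\,dv/\ell^2$, then $a(0)\le2/\ell$, $B\le2e^\ell/\ell^2$ and $\|Kf\|_2^2\le128\,\ell^{-2}(f,Sf)$ for all $f$.*

*Proof.* The bounds on $a(0)=\int\lambda\,d\mu$ and $B$ follow by integration. In case (i),

$$|\hat K(\theta)|\le\frac1\ell\int_0^\infty\frac{|\theta|\,d\lambda}{\lambda^2+\theta^2}\le\frac\pi{2\ell}.$$

In case (ii), write $|\theta|=e^{u-\ell}$. Then

$$\frac{\lambda|\theta|}{\lambda^2+\theta^2}\le e^{-|u-v|},\qquad\frac{\theta^2}{\lambda^2+\theta^2}\ge\frac12\min\{1,e^{2(u-v)}\}.$$

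If $u\ge1$, let $u'=\min\{u,\ell\}$. Since $v\le u'+|u-v|$, we get $|\hat K|\le4(u'+1)/\ell^2\le8u'/\ell^2$. Integration over $[0,u']$ gives $\hat S\ge u'^2/(2\ell^2)$.

If $u<1$, then $|\hat K|\le2\ell^{-2}\int_0^\infty ve^{u-v}dv=2e^u/\ell^2$. Integration over $[0,1]$ gives $\hat S\ge e^{2u-2}/(2\ell^2)$.

In both cases $\hat K^2\le128\,\ell^{-2}\hat S$. □

## 3. The relaxed perturbed extragradient algorithms

We recall the two algorithms of [10], allowing any relaxation parameters $\alpha_k\in(0,1]$. With $\alpha_k\equiv1$, the first one is (1.2).

**Algorithm 3.1. The relaxed perturbed extragradient algorithm**

**Step 0:** Choose $x^0\in C_0$ and $\tau>0$, and put $k=0$.

**Step 1:** Compute

$$y^k=P_{C_k}(x^k-\tau F(x^k)),\qquad w^k=P_{C_k}(x^k-\tau F(y^k)),\qquad x^{k+1}=(1-\alpha_k)x^k+\alpha_kw^k.$$

**Step 2:** Increase $k$ by one and repeat **Step 1**.

**Algorithm 3.2. The second relaxed perturbed extragradient algorithm**

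Proceed as in Algorithm 3.1, but with $w^k=P_{C_k}(y^k-\tau F(y^k))$.

We put $\nu=1$ for Algorithm 3.1 and $\nu=2$ for Algorithm 3.2, and write

$$t_N:=\sum_{k<N}\alpha_k,\qquad\rho_N:=\frac1{t_N}\sum_{k<N}\alpha_kr_k^2 .$$

The following conditions will be used.

**Condition 3.1.** The sets $C_0\subseteq C_1\subseteq\dots\subseteq C$ are non-empty, closed and convex, $C$ lies in a ball of radius $R$, and $\|F(x^0)\|\le M$.

**Condition 3.2.** $F$ is monotone and $L$-Lipschitz on $C$, and $\tau L<1$.

**Condition 3.3.** $F$ is $\beta$-ISM on $C$, and $\tau<\nu\beta$. In this case we put $L=1/\beta$.

We do not assume that the sets converge to $C$, or that $F(P_C(I-\tau F))$ is ISM as in [10, Condition 3.3].

### 3.1. Residual bounds for the two algorithms

Fix $N$, put $T=\nu t_N$, and translate the space so that $x^0=0$. We define step functions $p,q,e$ on $\mathbb R$, which vanish outside $[0,T)$, and a constant $\kappa$.

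- For Algorithm 3.1, let $p=q=y^k$ and $e=r_k$ on $[t_k,t_{k+1})$. Let $\kappa=1-\tau^2L^2$.
- For Algorithm 3.2, let $(q,p)$ equal $(x^k,y^k)$ on the first half of $[2t_k,2t_{k+1})$ and $(y^k,w^k)$ on the second half. Let $e=\|q-p\|$ and $\kappa=1$.

Put $g=F(q)-F(0)$ and $E=\int e^2$. Note that $E\ge t_N\rho_N$.

**Proposition 3.1.** *Assume Condition 3.1, and for Algorithm 3.1 also Condition 3.2. For every $\mu$ as in Section 2,*

$$(\kappa-4a(0))E+2\tau(g,\Lambda p)\le4\tau MRB.\tag{3.1}$$

*Proof.* For $u\in C$ we define a function $\Phi_u$ that is continuous and piecewise affine on each interval $[\nu t_k,\nu t_{k+1})$, starting there at $\|x^k-u\|^2$. For Algorithm 3.1 its slope is $\|w^k-u\|^2-\|x^k-u\|^2$. For Algorithm 3.2 its slope is $\|p-u\|^2-\|q-u\|^2$.

Because $\alpha_k\le1$, each value of $\Phi_u$ on this interval is a convex combination of the squared distances from $u$ to $x^k,y^k,w^k$. Its limit at the right endpoint is

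$$(1-\alpha_k)\|x^k-u\|^2+\alpha_k\|w^k-u\|^2\ge\|x^{k+1}-u\|^2 .$$

So $\Phi_u$ is nonnegative and jumps only downwards. If $u\in C_k$, Lemma 2.1 bounds its slope from above by $-\kappa e^2-2\tau\langle F(q),p-u\rangle$.

By nestedness, $u=p(s)$ belongs to every set used from time $s$ on. Therefore

$$\int_{\max\{s,0\}}^t\Big[\kappa e(v)^2+2\tau\langle F(q(v)),p(v)-p(s)\rangle\Big]dv\le b(s),\qquad\max\{s,0\}\le t\le T,$$

where $b(s)=\Phi_{p(s)}(s)$ for $0\le s<T$ and $b(s)=0$ for $s<0$.

For Algorithm 3.1 we have $\|w^k-y^k\|\le\tau Lr_k$, so $b\le r_k^2$ on the $k$th interval. For Algorithm 3.2 we have $b\le2(r_k^2+\|y^k-w^k\|^2)$ there. In both cases $\int b\le4E$.

Since $a$ is positive and decreasing, integration by parts gives

$$\int_{\max\{s,0\}}^Ta(t-s)\Big[\kappa e(t)^2+2\tau\langle F(q(t)),p(t)-p(s)\rangle\Big]dt\le a(0)b(s).$$

Integrating over $s<T$, we obtain

$$\kappa E+2\tau\int_0^T\langle F(q),\Lambda p\rangle\,dt\le4a(0)E .$$

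Finally, $F(q)=g+F(0)$, and $\int_0^T\Lambda p\,dt=\int_0^T\bar a(T-s)p(s)\,ds$ has norm at most $2RB$. □

**Theorem 3.1.** *Under Conditions 3.1 and 3.2, Algorithm 3.1 satisfies, for every $\ell\ge1$,*

$$\Big(1-\tau^2L^2-\frac4\ell\Big)\rho_N\le\frac{\pi\tau LR^2}\ell+4\tau R(M+4LR)\frac{e^\ell}{\ell\,t_N}.\tag{3.2}$$

*Consequently, as $t_N\to\infty$,*

$$\rho_N\le\Big(\frac{\pi\tau LR^2}{1-\tau^2L^2}+o(1)\Big)\frac1{\log t_N},\tag{3.3}$$

*where $o(1)$ depends only on $t_N,\tau,L,R$ and $M$.*

*Proof.* Take $\mu$ from Lemma 2.2(i). Since $p=q$, monotonicity and (2.4) give $(g,Sp)\ge0$.

Let $\chi$ be the indicator of $[0,T)$, and let $\bar p,\bar g$ be the means of $p,g$ on this interval. The mean minimizes the mean squared distance, so $\|p-\bar p\chi\|_2^2\le R^2T$. Also,

$$\|g-\bar g\chi\|_2^2=\frac1{2T}\int_0^T\!\!\int_0^T\|g(t)-g(s)\|^2\,ds\,dt\le L^2\|p-\bar p\chi\|_2^2 .$$

As $K$ is skew-symmetric,

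$$(g,Kp)=\big(g-\bar g\chi,K(p-\bar p\chi)\big)-(\bar gK\chi,p)+(g,\bar pK\chi).$$

On $[0,T)$ we have $K\chi(t)=(\bar a(t)-\bar a(T-t))/2$, so $\int_0^T|K\chi|\le B$. Since $\|p\|\le2R$ and $\|g\|\le2LR$,

$$|(g,Kp)|\le\frac{\pi LR^2T}{2\ell}+8LR^2B .$$

Substitution into (3.1) gives (3.2). For (3.3), choose $e^\ell=t_N/\log t_N$. □

For ISM mappings, the symmetric part of $\Lambda$ absorbs most of the skew part.

**Theorem 3.2.** *Under Conditions 3.1 and 3.3, each of Algorithms 3.1 and 3.2 satisfies*

$$\rho_N\le c\,\frac{R^2+\tau MR}{\log^2t_N}\qquad\text{whenever }t_N>1,$$

*where $c$ depends only on $\nu$ and $\tau/\beta$.*

*Proof.* Take $\mu$ from Lemma 2.2(ii), and put $X=(g,Sg)^{1/2}$. By (2.4) and the ISM property, $(g,Sq)\ge\beta X^2$. Since $\|q\|_2^2\le4R^2T$,

$$(g,\Lambda q)\ge\beta X^2-\frac{R\sqrt{512\,T}}\ell X .$$

For Algorithm 3.1 we have $p=q$, and we put $\eta=0$ and $d=2\tau\beta$. For Algorithm 3.2, put $\eta=\frac12+\frac\tau{4\beta}<1$ and $d=2\tau\beta-\tau^2/\eta>0$. In this case (2.5) gives

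$$2\tau|(g,\Lambda(q-p))|\le2\tau X\sqrt E\le\eta E+\tau^2X^2/\eta .$$

In both cases $\kappa>\eta$, and (3.1) yields

$$\Big(\kappa-\eta-\frac8\ell\Big)E\le-dX^2+\frac{2\tau R\sqrt{512\,T}}\ell X+\frac{8\tau MRe^\ell}{\ell^2}\le\frac{512\,\tau^2R^2T}{d\,\ell^2}+\frac{8\tau MRe^\ell}{\ell^2}.$$

If $\log t_N\ge16/(\kappa-\eta)$, choose $\ell=\log t_N$. Otherwise the trivial bound $\rho_N\le4R^2$ suffices. □

**Corollary 3.1.** *In the setting of Theorem 3.1 or 3.2, suppose that $\sum\alpha_k=\infty$, that $\bigcup C_k$ is dense in $C$, and that (1.1) has a unique solution $x^*$. Then*

$$\frac1{t_N}\sum_{k<N}\alpha_k|\langle x^k-x^*,v\rangle|\to0,\quad\forall v\in\mathscr H .$$

*Proof.* For $u\in C_k$, monotonicity, Lipschitz continuity and (2.1) give

$$\langle F(u),y^k-u\rangle\le\langle F(y^k),y^k-u\rangle\le2R(L+1/\tau)r_k .$$

Along any subsequence with $r_k\to0$, a weak cluster point $\bar x\in C$ therefore satisfies $\langle F(u),\bar x-u\rangle\le0$ for all $u\in C$. Letting $u$ tend to $\bar x$ along segments shows that $\bar x$ solves (1.1), so $\bar x=x^*$.

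Hence, given $v$ and $\delta>0$, there is $\varepsilon>0$ such that $|\langle x^k-x^*,v\rangle|\le\delta$ for all large $k$ with $r_k\le\varepsilon$. The indices with $r_k>\varepsilon$ have relative weight at most $\rho_N/\varepsilon^2$, which tends to zero. □

**Remark 3.1.** Suppose that $F=\nabla f$ is $L$-Lipschitz, $f$ is convex, and $\tau L<\nu$. Since $x^k\in C_k$, the descent lemma and (2.1) give $f(w^k)\le f(x^k)-\frac{\nu-\tau L}{2\tau}r_k^2$. By convexity and summation, $\rho_N=O(1/t_N)$ under Condition 3.1. The next section shows that this does not extend from gradients to linear ISM mappings.

## 4. Sharpness of the residual bounds

Given a weight $\sigma\ge0$ on $(0,\infty)$ with $\int(1+\theta^2)\sigma\,d\theta<\infty$, we regard the complex space $L^2(\sigma\,d\theta)$ as a real Hilbert space, with $\langle f,g\rangle=\operatorname{Re}\int f\bar g\,\sigma\,d\theta$. Our sets are built from the curve $z(t):=(\theta\mapsto e^{it\theta})$, for which $\|z(t)\|^2=\int\sigma$. We use the formula

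$$\int_0^\infty e^{im\theta}\,\frac{e^{-b\theta}-e^{-b'\theta}}\theta\,d\theta=\log\frac{b'-im}{b-im},\qquad0<b\le b',\tag{4.1}$$

whose imaginary part is $\arctan(m/b)-\arctan(m/b')$.

**Remark 4.1.** An example with linear $F$ and a polytope $C$ can be moved to the Euclidean space $V=\operatorname{span}C$. Indeed, replacing $F$ by $P_VF|_V$ does not change the iterates, and it preserves skew-symmetry, norm bounds and the ISM property. Also, multiplying $x^0$ and all the sets by a positive number multiplies all the iterates by that number.

Fix $\Theta\ge3$ and consider two choices of data:

(a) $\varphi\equiv1$, $\gamma=0$ and $c_0=L$;

(b) $\varphi(\theta)=\min\{1,\ \theta+1/\log(1+\Theta^2)\}$, $\gamma=1/6$ and $c_0=1/(12\beta)$.

In both cases let

$$\sigma(\theta)=\frac{e^{-\theta}-e^{-4\Theta\theta}}{\theta\varphi(\theta)},\qquad Ff=c_0(\gamma\varphi^2-i\varphi)f .$$

In case (a), $F$ is skew-symmetric with norm $L$. In case (b) it is $\beta$-ISM, because $c_0\gamma\varphi^2=2\beta c_0^2\varphi^2\ge\beta c_0^2|\gamma\varphi^2-i\varphi|^2$.

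**Proposition 4.1.** *Let $t,u\in\mathbb R$ and $0\le m\le\Theta$. Put $\bar m=\min\{m,1\}$ and $\Delta=z(t-m)-z(t)$. In both cases,*

$$\langle Fz(t),\Delta\rangle\ge c_0\bar m/4,\tag{4.2}$$

$$|\langle z(u)-z(t),\Delta\rangle|\le2\pi|u-t|\bar m,\qquad|\langle Fz(u)-Fz(t),\Delta\rangle|\le4c_0|u-t|\bar m.\tag{4.3}$$

*Proof.* By (4.1),

$$c_0^{-1}\langle Fz(t),\Delta\rangle=\arctan m-\arctan\frac m{4\Theta}-\gamma\int(1-\cos m\theta)\varphi^2\sigma\,d\theta .$$

Here $\arctan m\ge\pi\bar m/4$ and $\arctan(m/(4\Theta))\le\bar m/4$. In case (b) the integral is at most

$$\int_0^\infty(1-\cos m\theta)\Big(1+\frac1{\theta\log(1+\Theta^2)}\Big)e^{-\theta}d\theta=\frac{m^2}{1+m^2}+\frac{\log(1+m^2)}{2\log(1+\Theta^2)}\le\frac32\bar m .$$

Since $\pi/4-1/2>1/4$, this proves (4.2).

Put $G_0(v)=\langle z(v),z(0)\rangle$ and $G_1(v)=\langle Fz(v),z(0)\rangle$. The inner products in (4.3) equal

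$$\int_0^{u-t}\big(G_j'(v+m)-G_j'(v)\big)\,dv,\qquad j=0,1.$$

Differentiation under the integral sign gives $|G_1'|,|G_1''|\le2c_0$. It also gives $|G_0''|\le2$, since $\varphi\ge\min\{1,\theta\}$. It remains to show that $|G_0'|\le\pi$.

We have $G_0'(v)=-\int\sin(v\theta)\,\theta\sigma\,d\theta$. The function $\theta\sigma$ is the difference of $e^{-\theta}/\varphi$ and $e^{-4\Theta\theta}/\varphi$, each of which is positive, decreasing and at most $1/\theta$. For such a function $f$ and $v>0$, the alternating series estimate gives

$$0\le\int_0^\infty f(\theta)\sin v\theta\,d\theta\le\int_0^{\pi/v}\frac{\sin v\theta}\theta\,d\theta\le\pi .$$

As $G_0'$ is odd, the proof is complete. □

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $R>0$, let $\alpha_k\in(0,1]$ be arbitrary, and let $t_N\ge2$. In each case below there are, in dimension at most $N+1$, a linear mapping $F$, polytopes $C_0\subseteq\dots\subseteq C_{N-1}=C$ in the ball of radius $R$ about the origin, and a point $x^0\in C_0$ with the stated properties.*

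*(a) If $\tau L<1$, then $F$ is skew-symmetric, $\|F\|\le L$, and Algorithm 3.1 gives*

$$r_k^2\ge c\,(\tau L)^2R^2/\log t_N,\qquad0\le k<N.$$

*(b) If $\tau<2\beta$, then $F$ is $\beta$-ISM, and both algorithms give*

$$r_k^2\ge c\,(\tau/\beta)^2R^2/\log^2t_N,\qquad0\le k<N.$$

*Proof.* Use the data above with $\Theta=t_N+1$, and note that $\tau c_0<1$. Put

$$\eta=\tau c_0/50,\qquad s_{-1}=0,\qquad s_k=\eta(t_k+1),$$

$$x^0=z(0),\qquad C_k=\operatorname{conv}\{z(s_j):-1\le j\le k\}.$$

We show by induction that $y^k=w^k=z(s_k)$ and that

$$x^k=\mathbb E\,z(s_k-\eta m_k),\qquad\mathbb Em_k=1,\qquad\mathbb Em_k^2\le2,\tag{4.4}$$

for a nonnegative random variable $m_k$ with finitely many values. For $k=0$, (4.4) holds with $m_0=1$.

Assume (4.4). Let $j<k$, $m=s_k-s_j$ and $x,x'\in\{x^k,z(s_k)\}$. Proposition 4.1 and linearity give

$$\langle x-\tau Fx'-z(s_k),\ z(s_j)-z(s_k)\rangle\le\Big(2\pi\eta+4\tau c_0\eta-\frac{\tau c_0}4\Big)\bar m\le0 .$$

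Thus $P_{C_k}(x-\tau Fx')=z(s_k)$, and so $y^k=w^k=z(s_k)$ in both algorithms.

Since $s_{k+1}=s_k+\eta\alpha_k$, we may let $m_{k+1}$ equal $\alpha_k$ with probability $\alpha_k$, independently of $m_k$, and $\alpha_k+m_k$ otherwise. Its mean is $1$, and its second moment is $2\alpha_k-\alpha_k^2+(1-\alpha_k)\mathbb Em_k^2\le2$. This completes the induction.

For $\theta\in[1/2,1]$ we have $\sigma(\theta)\ge1/4$. On this interval, the inequality $\sin x\ge x-x^2/2$ gives $\mathbb E\sin(\eta m_k\theta)\ge\eta\theta-\eta^2\theta^2\ge\eta/4$. Hence

$$r_k^2=\int\big|1-\mathbb Ee^{-i\eta m_k\theta}\big|^2\sigma\,d\theta\ge\frac{\eta^2}{128}.$$

By (4.1), $\|z(t)\|^2$ equals $\log(4\Theta)$ in case (a) and is at most $\log(4\Theta)\log(1+\Theta^2)$ in case (b). Now apply Remark 4.1. □

These examples satisfy Condition 3.1 with $M=LR$, so the orders in Theorems 3.1 and 3.2 are sharp for every relaxation sequence. Since we may take $C_k=C$ for $k\ge N$, they also satisfy the epi-convergence and summability hypotheses of [10].

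### 4.1. The exact constant for the perturbed extragradient algorithm

To attain the constant in (3.3), we move slowly along the curve and add a component that jumps to an orthogonal direction at each step.

**Proposition 4.2.** *Let $h=\tau L\in(0,1)$, $\vartheta\in(0,1)$ and $\alpha_k\equiv1$. There is $c_1=c_1(h,\vartheta)$ such that, for every $N\ge2$, some skew-symmetric $F$ of norm $L$, some increasing polytopes in the ball of radius $(\log N+c_1)^{1/2}$ about the origin, and some $x^0\in C_0$ make Algorithm 3.1 satisfy*

$$r_k^2\ge\frac{\vartheta\pi h}{1-\vartheta^2h^2},\qquad0\le k<N.$$

*Proof.* Put

$$\delta^2=\frac{\vartheta\pi h}{2(1-\vartheta^2h^2)},\qquad Q=\max\Big\{13,\frac{100\delta^2}h\Big\},\qquad\zeta=\frac{\delta^2\vartheta^2h}Q<\frac12 .$$

Let $b\ge4/h$ be large. Below, $o(1)$ refers to $b\to\infty$ and is uniform in $N$, $k$ and the point being tested.

*The slow component.* Take $\sigma(\theta)=(e^{-b\theta}-e^{-bN\theta})/\theta+Qb^2e^{-b\theta}$, and put $\psi(m)=Qb^2m/(b^2+m^2)$. By (4.1),

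$$\omega(m):=\langle iz(t),z(t+m)\rangle=\arctan\frac mb-\arctan\frac m{bN}+\psi(m),$$

$$G(m):=\langle z(t),z(t+m)\rangle=\frac12\log\frac{b^2N^2+m^2}{b^2+m^2}+\frac{Qb^3}{b^2+m^2}.$$

It follows that

$$|\psi'|\le Q,\qquad|G'(m)|\le\frac{1+2\psi(|m|)}b,\qquad\omega(m)=Qm+o(1)\ \text{ on }[0,1].\tag{4.5}$$

Put $\tilde\omega=\omega-\psi/2$. For $m>0$ we have $\psi(m)/2\ge\frac Q4\min\{m,b^2/m\}$, which is at least $\arctan(b/m)$ when $m\ge1/2$. Therefore

$$\tilde\omega\ge0\ \text{ on }[0,\infty),\qquad\tilde\omega\ge\frac Q8\ \text{ on }[\tfrac12,1],\qquad\tilde\omega\ge\frac\pi2-\frac1b\ \text{ on }[\tfrac12,N].\tag{4.6}$$

*The fast component.* Let $e_0,\dots,e_N$ be the standard basis of $\mathbb C^{N+1}$, scaled so that $\|e_k\|^2=1+\vartheta^2h^2$. Put

$$d_k=\frac{e_k-e_{k+1}}{1+i\vartheta h},\qquad v_k=e_k-d_k .$$

Then $\|d_k\|^2=2$, $\langle e_k,d_k\rangle=1$, $\|v_k\|=\|e_k\|$ and $e_{k+1}-v_k=-i\vartheta hd_k$.

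*The example.* On $L^2(\sigma\,d\theta)\oplus\mathbb C^{N+1}$ let $F$ be multiplication by $-iL$, and define

$$x^k=(z(k-1+\zeta),\ \delta e_k),\qquad y^k=(z(k),\ \delta v_k),$$

$$C_k=\operatorname{conv}\{x^0,\dots,x^{k+1},y^0,\dots,y^k\}.$$

These points have squared norm at most $\log N+Qb+2\delta^2$, and $\|x^k-y^k\|^2\ge2\delta^2$. It remains to show that they are the iterates. Fix $k<N$ and put

$$p_1=x^k+ihx^k-y^k,\qquad p_2=x^k+ihy^k-x^{k+1}.$$

By (2.1), we need

$$\langle p_1,y^k-u\rangle\ge0\quad\text{and}\quad\langle p_2,x^{k+1}-u\rangle\ge0\tag{4.7}$$

for each of the points $u$ that generate $C_k$.

The second components of $p_1,p_2$ are $\delta q_1,\delta q_2$, where $q_1=d_k+ihe_k$ and $q_2=q_1-i(1-\vartheta)hd_k$. Direct computation gives

$$\langle q_1,e_{k+1}-v_k\rangle=-\vartheta h^2,\qquad\langle q_2,e_{k+1}-v_k\rangle=(\vartheta-2\vartheta^2)h^2,$$

$$\langle q_2,e_{k+1}\rangle=-1+\vartheta(1-\vartheta)h^2\ge-1 .$$

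By (4.5), the first component contributes $hQ\zeta+o(1)=\delta^2\vartheta^2h^2+o(1)$ to each of $\langle p_j,x^{k+1}-y^k\rangle$. Hence

$$\langle p_j,x^{k+1}-y^k\rangle=(-1)^j\delta^2\vartheta(1-\vartheta)h^2+o(1),\qquad j=1,2 .$$

For large $b$, this proves (4.7) when $u\in\{y^k,x^{k+1}\}$.

Every other generating point has the form $u=(z(k-m),\delta u')$ with $1-\zeta\le m\le N$. For $s\in\{0,\zeta\}$,

$$\langle z(k-1+\zeta)-z(k+s),\ z(k+s)-z(k-m)\rangle=G(1-\zeta+s)-G(0)+G(m+s)-G(m-1+\zeta).$$

By (4.5) and $b\ge4/h$, this is at least $-h\psi(m')/2-o(1)$ for either choice of $m'\in\{m,\ m-1+\zeta\}$. Consequently,

$$\langle p_1,y^k-u\rangle\ge h\omega(1-\zeta)+h\tilde\omega(m-1+\zeta)+\delta^2\langle q_1,v_k-u'\rangle-o(1),\tag{4.8}$$

$$\langle p_2,x^{k+1}-u\rangle\ge h\omega(\zeta)+h\tilde\omega(m)+\delta^2\langle q_2,e_{k+1}-u'\rangle-o(1).\tag{4.9}$$

The inner products on the right have modulus at most $3\sqrt2\cdot2\sqrt2=12$. By (4.6), the right side of (4.8) is at least $hQ/8-12\delta^2-o(1)\ge\delta^2/2-o(1)$. The same bound holds in (4.9) when $u\in\{x^k,y^{k-1}\}$, since then $m\in[1/2,1]$.

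For all remaining $u$ we have $u'\perp q_2$, so the right side of (4.9) is at least

$$\delta^2\vartheta^2h^2+\frac{\pi h}2-\delta^2-o(1)=(1-\vartheta)\frac{\pi h}2-o(1).$$

Thus (4.7) holds for some $b$ that depends only on $h$ and $\vartheta$. □

**Theorem 4.2.** *Fix $\tau,L,R>0$ with $\tau L<1$, and fix $M\ge LR$. Let $W_N$ be the supremum of $\rho_N$ over all runs of (1.2), in Euclidean spaces of any dimension, that satisfy Conditions 3.1 and 3.2. Then*

$$\lim_{N\to\infty}W_N\log N=\frac{\pi\tau LR^2}{1-\tau^2L^2}.$$

*The same holds with $\min_{k<N}r_k^2$ in place of $\rho_N$.*

*Proof.* The upper bound is (3.3). For the lower bound, apply Remark 4.1 to Proposition 4.2, let $N\to\infty$, and then let $\vartheta\to1$. □

## 5. An example in Hilbert space

We finally show that the averages in Theorems 3.1 and 3.2 and in Corollary 3.1 cannot be removed. The example passes a vector from one coordinate to the next by slow quarter turns, an idea familiar from Hundal's work on alternating projections [12].

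**Theorem 5.1.** *Fix one of the two algorithms, numbers $0<\tau<\nu\beta$, and $\alpha_k\in(0,1]$ with $\sum\alpha_k=\infty$. There are a $\beta$-ISM mapping $F$ on $\ell^2$, a closed ball $C$, and increasing compact convex sets $C_k$ with dense union in $C$, such that (1.1) has a unique solution, but the run from $x^0=0$ has $\limsup r_k>0$ and does not converge weakly.*

*Proof.* *The mapping.* Put $\gamma=\beta/\tau>1/2$, $\Gamma=18\gamma$ and $\phi_j=\varepsilon^{(3/2)^j}$, where $\varepsilon\le\min\{1/\Gamma,1/36\}$ will be chosen small. Implied constants below depend only on $\gamma$.

For $J\ge1$, let $H_J$ have an orthonormal basis $e_0,\dots,e_J$. With $e_{-1}=e_{J+1}=0$, define

$$A_Je_j=\Gamma\phi_j^2e_j-\phi_je_{j-1}+\phi_{j+1}e_{j+1},\qquad c_J=\Gamma\phi_Je_{J-1}.$$

For $d=\sum d_je_j$ we have $\langle A_Jd,d\rangle=\Gamma\sum\phi_j^2d_j^2$ and $\|A_Jd\|^2\le9\sum\phi_j^2d_j^2$. So $A_J$ is injective and $2\gamma$-ISM, and $\|A_J\|\le3\varepsilon$.

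Let $Z=\bigoplus H_J$, $A=\bigoplus A_J$ and $c=(c_J)\in Z$. Put $m(z)=\|A(z-c)\|$ and $\eta=1/(4\gamma)<1/2$. On $\mathbb R\oplus Z\cong\ell^2$ define

$$\tau F(\xi,z)=\big(\eta(\xi-m(z)),\ A(z-c)\big).$$

If $(s,v)=\tau F(x)-\tau F(x')$, then

$$\langle(s,v),x-x'\rangle\ge4\gamma s^2-|s|\|v\|+2\gamma\|v\|^2\ge\gamma(s^2+\|v\|^2).$$

Hence $F$ is $\beta$-ISM. Its only zero is $x^*=(0,c)$.

*The sets.* We first run the algorithm on the increasing subspaces

$$V_{J,j}=\mathbb R\oplus H_1\oplus\dots\oplus H_{J-1}\oplus\operatorname{span}\{e_j,\dots,e_J\},$$

where $J=1,2,\dots$ and, for each $J$, $j=J,J-1,\dots,0$. Each subspace is kept for finitely many steps, specified below. Write $x^k=(\xi^k,z^k)$.

The blocks of $z^k$ evolve independently. Let $U\ne\{0\}$ be the current subspace of $H_J$, and put $A_U=P_UA_J|_U$. In one step, the difference between this block and the zero in $U$ of $P_UA_J(\cdot-c_J)$ is multiplied by

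$$Q_k=I-\alpha_k(\nu A_U-A_U^2).$$

The matrix $I-\nu A_U+A_U^2$ has norm less than $1$. For $\nu=1$ this follows from (2.3) and the injectivity of $A_U$. For $\nu=2$ it follows from $\|d-A_Ud\|^2\le\|d\|^2-\langle A_Ud,d\rangle$. So $\|Q_k\|\le1$, and the difference tends to zero if $U$ is kept forever.

*Block $J$.* On $V_{J,J}$ the zero just mentioned is $e_J$. Keep this subspace until the block is within $\sqrt\varepsilon$ of $e_J$. The difference $d$ between the block and $c_J$ is then within $2\sqrt\varepsilon$ of $e_J$.

On $V_{J,j-1}$, for $j=J,\dots,1$, the zero is $c_J$. Let $\Omega e_j=e_{j-1}$ and $\Omega e_{j-1}=-e_j$, and let $\Omega$ vanish on the other basis vectors. Then

$$\|A_U+\phi_j\Omega\|\le\Gamma\phi_{j-1}^2+2\phi_{j+1}=O(\phi_j^{4/3}),$$

and hence

$$Q_k=\exp(\nu\alpha_k\phi_j\Omega)+O(\alpha_k\phi_j^{4/3}).$$

Keep this subspace until the angles $\nu\alpha_k\phi_j$ first add up to at least $\pi/2$. All factors have norm at most $1$, so their errors add. The product of the $Q_k$ therefore maps $e_j$ to $e_{j-1}+O(\phi_j^{1/3})$.

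At the index $k_J$ that follows the last of these turns, we thus have

$$\|d-e_0\|\le2\sqrt\varepsilon+O\Big(\sum_{j\ge1}\phi_j^{1/3}\Big)\le\frac12,$$

for a small $\varepsilon$ that is independent of $J$. Consequently,

$$\|A_Jd\|\ge\frac{\langle A_Jd,d\rangle}{\|d\|}\ge\frac{\Gamma\varepsilon^2}6=:\delta .$$

We continue with $V_{J,0}$, which contains $H_J$. Hence $r_{k_J}\ge\delta$ and $m(z^{k_J})\ge\delta$.

*The first coordinate.* Put $m_k=m(z^k)$, and let $m_k'$ be the value of $m$ at the $Z$-component of $y^k$. Then $|m_k'-m_k|\le3\varepsilon m_k$. Substitution into either algorithm gives

$$\xi^{k+1}=(1-\eta'\alpha_k)\xi^k+\eta'\alpha_k\tilde m_k,\tag{5.1}$$

where

$$\eta'=\eta(\nu-\eta)\in(0,1),\qquad\tilde m_k=m_k+\frac{m_k'-m_k}{\nu-\eta}\in\Big[\frac{m_k}2,\frac{3m_k}2\Big].$$

In particular $\xi^k\ge0$. Also $\|z^{k+1}-z^k\|\le3\alpha_km_k$, so $m_{k+1}\ge(1-9\varepsilon\alpha_k)m_k$.

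Starting at $k_J$, take steps until their parameters $\alpha_k$ first add up to at least $1$. During these steps $m_k\ge(1-18\varepsilon)\delta\ge\delta/2$. By (5.1), they end with $\xi^k\ge(1-e^{-\eta'})\delta/4$.

If $V_{J,0}$ were kept forever, the first $J$ blocks would tend to those of $c$, and $m_k$ would tend to $\varepsilon_J:=(\sum_{I>J}\|A_Ic_I\|^2)^{1/2}>0$. By (5.1), we can therefore keep it until $\xi^k\le2\varepsilon_J$ and the first $J$ blocks together are within distance $1$ of those of $c$. We then start block $J+1$. As $\varepsilon_J\to0$,

$$\liminf\xi^k=0<\limsup\xi^k,$$

so $\{x^k\}$ does not converge weakly.

*Restriction to a ball.* At all times the finished blocks together stay within distance $1$ of those of $c$, the active block has norm at most $2$, and the later blocks are zero. By (5.1), all the points $x^k,y^k,w^k$ therefore lie in a ball $C$ about the origin, which we choose to contain $x^*$. Intersecting the subspaces with $C$ does not change the run, and it gives compact sets with dense union in $C$.

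Finally, any solution $u$ of (1.1) satisfies $\beta\|F(u)\|^2\le\langle F(u),u-x^*\rangle\le0$, so $u=x^*$. □
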